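# Unitary re-uploading of mixed states: optimal error rates for a finite signal register

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum data re-uploading, a small signal register interacts unitarily with $L$ copies of an input state, and each copy is discarded after its interaction. One signal qubit is known to be universal. We determine how fast the classification error can decrease with $L$ when the register has dimension $D$, the circuit has no other memory, and it is measured once at the end. For fixed $D$ and any $q\ge2$ disjoint closed sets of states, each containing a full-rank state, the optimal error is $\Theta(L^{-\lfloor D/q\rfloor})$. For two such classes, each additional signal qubit doubles the exponent, and no fixed register gives exponential decay. For one signal qubit and two distinct full-rank states, we also find the leading constant in closed form.

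## 1 Introduction

A model that learns from quantum data generally needs many copies of its input, but it need not store them together. Building on re-uploading of classical data [2], Cha, Park and Lee [1] studied circuits in which the copies meet a single signal qubit one after another. They proved that these circuits approximate every continuous function of the input state. Their proof simulates a data-dependent rotation with parameter $t$ by $N$ weak interactions, with error at most $6t^2/N$. The number of rotations depends on the desired accuracy, so this does not give a convergence rate. They leave depth efficiency open and ask how expressivity grows with the size of the signal register.

The closest earlier work concerns state discrimination with a small memory. Blume-Kohout, Croke and Zwolak [3] showed that a $q$-dimensional register discriminates $q$ pure states optimally. For mixed states, they argued informally that optimal accuracy needs about $\log L$ qubits. Flatt, Barnett and Croke [4] found that the pure-state protocol has a nonzero limiting error on noisy inputs. Aaronson and Drucker [5] used small coin-controlled rotations to detect a bias with constant quantum memory, and bounded coherent memory has recently been studied for process discrimination [6]. Classical finite-memory testing, where updates may be irreversible, has a long history [7–9]. To our knowledge, the optimal error rate of a unitary register on full-rank inputs was not known, even for one qubit.

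We determine this rate for every fixed register dimension $D$. For $q$ disjoint closed classes, each containing a full-rank state, the optimal error of a single run is

$$\Theta\big(L^{-\lfloor D/q\rfloor}\big).$$

More precisely, an error of order $L^{-r}$ on one class costs $r$ dimensions of the register (Theorem 2). The lower bound allows arbitrary unitary layers, and the construction allows class boundaries of any shape. For one qubit and two full-rank states, the leading constant is determined by the harmonic mean of the states (Theorem 1). It follows that, for each $t>\pi/4$, no choice of unitary layers improves the order $1/N$ of the simulation error in [1].

The lower bound starts from a principle of heat-bath algorithmic cooling [10]: a mixed ancilla cannot move net population toward the larger eigenvalues across a wide gap in the spectrum. We turn this into a comparison of the signal states produced by two inputs. The construction removes Fourier coefficients with small pulses. Beauchard, Coron and Rouchon [11] used this idea for one-parameter spin ensembles, and related decaying pulse sequences appear in infinite quantum signal processing [12]. We give a multivariate version and use the decay to suppress the sampling noise of the uploads.

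## 2 Notations

The input has $n$ qubits. Set $d=2^n$ and $m=d^2-1$, and let $\mathcal D(\mathcal H_d)$ be the set of density operators. The nonidentity Pauli strings are $W_1,\dots,W_m$, with spectral projectors $W_\alpha^\pm=(I\pm W_\alpha)/2$. The Bloch vector $\boldsymbol\lambda\in[-1,1]^m$ of $\rho$ has entries $\lambda_\alpha=\operatorname{tr}(\rho W_\alpha)$.

We write $X,Y,Z$ for the Pauli matrices and $\|\cdot\|,\|\cdot\|_1,\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. We also use

$$|v(t)\rangle=\cos t\,|0\rangle+\sin t\,|1\rangle,\qquad |v^\perp(t)\rangle=|v(t+\pi/2)\rangle .$$

For a finite family of full-rank states, $\mu$ denotes the smallest eigenvalue occurring in the family and $\kappa\mu$ the largest. Each member then satisfies

$$\mu I\preceq\rho\preceq\kappa\mu I. \tag{1}$$

Implicit constants may depend on the dimensions and on the task, but never on $L$.

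## 3 Main results

A *$(D,L)$-circuit* has a signal register $A$ of dimension $D\ge2$, an input-independent initial state $\tau^{(0)}$, and unitaries $U_1,\dots,U_L$ on $A$ and the input register $B$. On input $\rho$ it produces

$$\tau^{(l)}(\rho)=\operatorname{tr}_B\!\left[U_l\big(\tau^{(l-1)}(\rho)\otimes\rho\big)U_l^\dagger\right].$$

For $D=2$ this is the general architecture of [1]. There are no further ancillas and no classical record.

Given classes $\mathcal K_1,\dots,\mathcal K_q\subset\mathcal D(\mathcal H_d)$, a final measurement $(E_1,\dots,E_q)$ on $A$ has errors

$$\varepsilon_c=\sup_{\rho\in\mathcal K_c}\operatorname{tr}\!\left[(I-E_c)\tau^{(L)}(\rho)\right].$$

Let $e_{D,L}$ be the infimum of $q^{-1}\sum_c\varepsilon_c$ over all $(D,L)$-circuits and measurements. For two singleton classes $\{\rho\},\{\sigma\}$ and a fixed circuit, Helstrom's theorem [14] says that the minimum of $\varepsilon_1+\varepsilon_2$ is attained by a projective measurement and equals

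$$\gamma=1-\tfrac12\big\|\tau^{(L)}(\rho)-\tau^{(L)}(\sigma)\big\|_1 .$$

### 3.1 Re-uploading into a single qubit

We begin with one signal qubit and two possible inputs. The two signal states start at the same point and must end nearly orthogonal. Separating them by an angle $\delta$ in one layer creates an impurity of order $\delta^2$, which later layers cannot remove. This suggests an error of order $1/L$, and the following theorem gives the exact constant.

**Theorem 1 (Optimal error of one signal qubit).** *Let $\rho\ne\sigma$ be full-rank states, and set $h=\operatorname{tr}\big[2(\rho^{-1}+\sigma^{-1})^{-1}\big]$. Then $0<h<1$, and for the classes $\{\rho\}$ and $\{\sigma\}$,*

$$\lim_{L\to\infty}L\,e_{2,L}=\frac{\pi^2}{16}\,\frac{h}{1-h}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** The proof uses the quadratic form $\operatorname{tr}(\Delta\rho^{-1}\Delta)$, the right logarithmic derivative metric. This metric also governs a lower bound, inversely proportional to the number of copies, in the different setting of coherence distillation [13].

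### 3.2 Re-uploading into an arbitrary signal register

Fix a $(D,L)$-circuit and two inputs $\rho,\sigma$ satisfying (1). At a given time, write $\tau$ and $\omega$ for their respective signal states. Choose an eigenbasis of $\tau$ once for each time:

$$\tau=\sum_{i=1}^Dp_i|e_i\rangle\langle e_i|,\qquad p_1\ge\dots\ge p_D.$$

For $0\le j<D$, define

$$Q_j=\sum_{i>j}|e_i\rangle\langle e_i|,\qquad T_j=\operatorname{tr}(Q_j\tau),\qquad u_j=\operatorname{tr}(Q_j\omega),$$

and put $\omega_{ii}=\langle e_i|\omega|e_i\rangle$. A superscript $+$ denotes the same quantity after the next layer $U$.

Fix $1\le j<D$, and set

$$R=U^\dagger(Q_j^+\otimes I)U,\qquad x_i=\mu\operatorname{tr}\!\left[R\,(|e_i\rangle\langle e_i|\otimes I)\right],\qquad w=\sum_{i\le j}p_ix_i .$$

The number $w$ measures the leakage out of the $j$ most populated levels.

**Lemma 1.** *The following hold.*

(a) $T_j^+\ge w$ *and* $T_j^+\ge T_j/\kappa$.

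(b) *If $p_j\ge2\kappa p_{j+1}$, then $T_j^+-T_j\ge w/2$.*

(c) $\sqrt{u_j^+}\le\sqrt{u_j}+\sum_{i\le j}\sqrt{\kappa x_i\omega_{ii}}$.

*Proof.* The projector $R$ has rank $(D-j)d$. Hence $0\le x_i\le\mu d$ and $\sum_ix_i=(D-j)\mu d$. By (1),

$$T_j^+=\operatorname{tr}[R(\tau\otimes\rho)]\ge\sum_ip_ix_i .$$

This sum is at least $w$. The constraints on the $x_i$ also make it at least $\mu dT_j$. Since $\kappa\mu d\ge1$, this proves (a).

For $i>j$, apply the upper bound in (1) to the projector $I-R$:

$$\operatorname{tr}[R(|e_i\rangle\langle e_i|\otimes\rho)]\ge1-\kappa(\mu d-x_i).$$

Since $\sum_{i>j}(\mu d-x_i)=\sum_{i\le j}x_i$, we obtain

$$T_j^+\ge w+T_j-\kappa p_{j+1}\sum_{i\le j}x_i .$$

Under the hypothesis of (b), the subtracted term is at most $w/2$.

For (c), write $\sqrt{u_j^+}=\|R(\omega^{1/2}\otimes\sigma^{1/2})\|_2$. Insert $I=Q_j+\sum_{i\le j}|e_i\rangle\langle e_i|$ to the left of $\omega^{1/2}$ and use the triangle inequality. The $Q_j$ term has norm at most $\sqrt{u_j}$. The $i$th term has squared norm $\omega_{ii}\operatorname{tr}[R(|e_i\rangle\langle e_i|\otimes\sigma)]\le\kappa x_i\omega_{ii}$. ∎

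Applying this lemma one level at a time costs one factor of $L$ per level.

**Proposition 1.** *Let $\rho,\sigma$ satisfy (1), and set $M=11\kappa^2DL$. For every $(D,L)$-circuit and every projector $\Pi$ on $A$ of rank $D-r$,*

$$\operatorname{tr}\!\left[\Pi\,\tau^{(L)}(\sigma)\right]\le3M^r\operatorname{tr}\!\left[\Pi\,\tau^{(L)}(\rho)\right]. \tag{2}$$

*Proof.* We first prove, by induction on $j$, that

$$u_j^{(l)}\le M^jT_j^{(l)}\qquad\text{for all }0\le l\le L. \tag{3}$$

For $j=0$, both sides equal one. Suppose that (3) holds for all indices below $j$. Then, at all times,

$$\omega_{ii}\le u_{i-1}\le M^{i-1}T_{i-1}\le DM^{i-1}p_i\qquad(i\le j). \tag{4}$$

Since $\sum_{i\le j}M^{i-1}\le2M^{j-1}$, Lemma 1(c) and Cauchy–Schwarz give

$$\sqrt{u_j^+}\le\sqrt{u_j}+\sqrt{2\kappa DM^{j-1}w}. \tag{5}$$

Call a time *gapped* if $p_j\ge2\kappa p_{j+1}$. Given $l$, let $l_0\in\{0,\dots,l\}$ be minimal such that all times $l_0,\dots,l-1$ are gapped. We claim that

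$$u_j^{(l_0)}\le(6\kappa^2+4\kappa D)M^{j-1}T_j^{(l_0)}. \tag{6}$$

If $l_0=0$, this holds because $u_j^{(0)}=T_j^{(0)}$. Otherwise time $l_0-1$ is not gapped, so at that time $T_{j-1}=p_j+T_j\le3\kappa T_j$. The induction hypothesis and Lemma 1(a) give

$$u_j^{(l_0-1)}\le u_{j-1}^{(l_0-1)}\le3\kappa M^{j-1}T_j^{(l_0-1)}\le3\kappa^2M^{j-1}T_j^{(l_0)}.$$

Now apply (5) to the layer ending at time $l_0$, for which $w\le T_j^{(l_0)}$. Squaring gives (6).

In each layer between times $l_0$ and $l$, Lemma 1(b) gives $w\le2(T_j^+-T_j)$. Summing (5) over these layers and applying Cauchy–Schwarz,

$$\sqrt{u_j^{(l)}}\le\sqrt{u_j^{(l_0)}}+\sqrt{4\kappa DL\,M^{j-1}\big(T_j^{(l)}-T_j^{(l_0)}\big)}.$$

By (6) and Cauchy–Schwarz once more,

$$u_j^{(l)}\le(6\kappa^2+4\kappa D+4\kappa DL)M^{j-1}T_j^{(l)}\le M^jT_j^{(l)}.$$

This proves (3).

The cases $r=0$ and $r=D$ of (2) are trivial. For the others, work at time $L$ and put $y=\operatorname{tr}(\Pi\tau)$. A projector of rank $D-r$ has weight at least the sum of the $D-r$ smallest eigenvalues, so $T_r\le y$. Splitting $\Pi\omega^{1/2}$ as in Lemma 1(c), and using (3) and (4),

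$$\sqrt{\operatorname{tr}(\Pi\omega)}\le\sqrt{u_r}+\sum_{i\le r}\sqrt{\omega_{ii}\langle e_i|\Pi|e_i\rangle}\le\sqrt{M^ry}+\sqrt{2DM^{r-1}y}.$$

Finally, $2D/M\le2/11$ and $(1+\sqrt{2/11})^2<3$. ∎

One of the two Helstrom projectors has corank at most $\lfloor D/2\rfloor$. Exchanging $\rho$ and $\sigma$ if necessary, assume it is the projector $\Pi$ that reports $\sigma$. Then

$$1=\operatorname{tr}(\Pi\omega)+\operatorname{tr}[(I-\Pi)\omega]\le3M^{\lfloor D/2\rfloor}\gamma.$$

Thus, for all $D\ge2$ and $L\ge1$,

$$\gamma\ge\tfrac13\,(11\kappa^2DL)^{-\lfloor D/2\rfloor}. \tag{7}$$

### 3.3 Re-uploading to prepare a smooth signal state

The matching construction starts from the upload gates of [1],

$$\exp(-i\delta Z\otimes W_\alpha)=e^{-i\delta Z}\otimes W_\alpha^++e^{i\delta Z}\otimes W_\alpha^-. \tag{8}$$

After $B$ is discarded, this gate applies $e^{-i\delta\varsigma Z}$ to the signal, where $\varsigma$ is an independent random sign with mean $\lambda_\alpha$. A circuit made of these uploads and fixed $\mathrm{SU}(2)$ gates therefore applies a random element $g\in\mathrm{SU}(2)$.

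Higher accuracy calls for more data-dependent rotations, and each of them adds noise. However, an inaccurate $Z$ rotation has little effect on a state close to $|0\rangle$. We therefore make the fine corrections first, while the signal is still near $|0\rangle$. Their contributions to the noise then form a convergent series.

**Lemma 2.** *Let $\chi:\mathbb R^m\to\mathbb R$ be smooth and $2\pi$-periodic in each variable. For every $L$ there is a circuit of $\mathrm{SU}(2)$ gates and at most $L$ uploads (8), started in $|0\rangle$, such that, uniformly over $\rho\in\mathcal D(\mathcal H_d)$,*

$$\mathbb E\,\big|\langle v^\perp(\chi(\boldsymbol\lambda))|g|0\rangle\big|^{2r}=O(L^{-r})\quad\text{for each fixed integer }r\ge1, \tag{9}$$

$$\big\|\tau^{(L)}(\rho)-|v(\chi(\boldsymbol\lambda))\rangle\langle v(\chi(\boldsymbol\lambda))|\big\|_1=O(L^{-1}). \tag{10}$$

*Proof.* See Appendix B. ∎

### 3.4 Re-uploading to classify closed sets of states

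We now run the same circuit in a higher spin representation. If the qubit circuit has error amplitude $\xi$, a displacement by $r$ spin levels has amplitude $O(\xi^r)$. Assigning $r$ adjacent levels to a class therefore turns (9) into an error probability $O(L^{-r})$.

**Theorem 2 (Optimal classification error).** *Let $q\ge2$, and let $\mathcal K_1,\dots,\mathcal K_q\subset\mathcal D(\mathcal H_d)$ be pairwise disjoint closed sets. Suppose that each $\mathcal K_c$ contains a full-rank state $\rho_c$, and let $\kappa$ be as in (1) for these states.*

1. *For every $(D,L)$-circuit and measurement with all $\varepsilon_c\le1/3$, there are nonnegative integers $r_c$ with $\sum_cr_c\le D$ such that*
$$\varepsilon_c\ge\frac{(11\kappa^2DL)^{-r_c}}{6(D+1)}\qquad\text{for every }c.$$

2. *For all positive integers $r_c$ with $\sum_cr_c\le D$, there are $(D,L)$-circuits and measurements with $\varepsilon_c=O(L^{-r_c})$ for every $c$. This part does not need the full-rank assumption.*

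*Consequently, for fixed $D\ge2$ and $L\to\infty$,*

$$e_{D,L}=\Theta\big(L^{-\lfloor D/q\rfloor}\big).$$

*Proof.* See Appendix C. ∎

**Remark 2.** Inequality (7) also applies when $D$ grows with $L$. For two fixed full-rank states, an error $e^{-\Omega(L)}$ requires $D=\Omega(L/\log L)$, that is, at least $\log_2L-O(\log\log L)$ signal qubits. In the unitary model, this confirms the logarithmic memory requirement suggested in [3], even when any positive error exponent would be acceptable.

## 4 Interpretation as a cooling limit

The input copies are both the data and the only place where the register can deposit entropy. Lemma 1(b) says that full-rank copies cannot lower the total population beyond a spectral gap of ratio $2\kappa$. The circuit can therefore tolerate accumulated noise by giving it unused levels, but has only a limited ability to erase it.

Both the full-rank assumption and the absence of clean ancillas matter. For two distinct pure inputs, one signal qubit already gives exponentially small error [3].

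If signal qubits may be reset, three of them beat every power law by standard AND–OR amplification [15]. By Theorem 1, the first qubit performs a test with both errors at most $1/N$ in $O(N)$ layers. The second stores the AND of $N$ such tests, and the third stores the OR of $N$ such conjunctions. For $N\ge2$, the errors are at most $N^{1-N}$ and $(3/4)^N$, using $O(N^3)$ layers. Majority voting over separate runs likewise uses resources outside the model.

## 5 Examples

### 5.1 Simulating a data-dependent rotation

Theorem 2 of [1] simulates conjugation by $e^{-it\lambda_\alpha Y}$ with $N\ge|t|$ layers and uniform trace-norm error at most $6t^2/N$.

Fix $t>\pi/4$, and set $\lambda=\pi/(4t)$ and $\rho_\pm=(I\pm\lambda W_\alpha)/d$. On these inputs, the ideal rotation sends $|0\rangle$ to orthogonal states. A simulation with error $\varepsilon$ therefore has $\gamma\le\varepsilon$. Here $h=1-\lambda^2$, so Theorem 1 shows that every $(2,N)$-circuit has

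$$\varepsilon\ge\frac{2t^2-\pi^2/8-o(1)}{N}\qquad(N\to\infty).$$

The order $1/N$ is optimal, and the constant $6$ cannot be replaced, for all $t$, by any number below $2$.

### 5.2 Function fitting

Let $F$ be a nonconstant continuous function of the input, and put $a=(\max F-\min F)/2$. The universality theorem of [1] uses a readout $b+\operatorname{tr}(O\tau^{(L)})$ with $\|O\|\le a$.

Suppose that $F$ attains both extremes at full-rank states, and that a $(D,L)$-circuit has uniform error $\varepsilon$ with $\|O\|\le a+\eta$, where $\eta\ge0$. Comparing the two extreme inputs gives $2a-2\varepsilon\le2(a+\eta)(1-\gamma)$. By (7),

$$\varepsilon+\eta\ge\frac a3\,(11\kappa^2DL)^{-\lfloor D/2\rfloor}.$$

Conversely, if such an $F$ has the form $b+a\cos2\chi(\boldsymbol\lambda)$ with $\chi$ as in Lemma 2, then (10) gives error $O(1/L)$ with readout $aZ$. For these targets, the optimal one-qubit error under the readout bound of [1] is $\Theta(1/L)$.

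### 5.3 Purity classification

Consider the purity task of [1] with a margin. For $1/d\le x<y<1$, let

$$\mathcal K_1=\{\rho:\operatorname{tr}\rho^2\le x\},\qquad\mathcal K_2=\{\rho:\operatorname{tr}\rho^2\ge y\}.$$

Both classes contain full-rank states. With one, two and three signal qubits, the optimal single-run errors are $\Theta(L^{-1})$, $\Theta(L^{-2})$ and $\Theta(L^{-4})$. A signal qutrit has the same exponent as a qubit.

## 6 Discussion and outlook

For separated classes containing full-rank states, the dimension of a unitary signal register determines the error exponent exactly. The geometry of the classes and the input dimension affect only the constants. We have not optimized these constants in Theorem 2, and its construction is not claimed to be efficient in the number of input qubits.

The leading constant for $D\ge3$ remains open. So does the optimal rate for continuous classes of pure states, such as the Bloch-sphere datasets of [1] with a margin. Our upper bound applies to those classes, but our lower bound does not.

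## Appendix A. Proof of Theorem 1

Define the state $\Lambda=(2/h)(\rho^{-1}+\sigma^{-1})^{-1}$ and the number

$$\Gamma=\operatorname{tr}\!\left[(\Lambda-\rho)\rho^{-1}(\Lambda-\rho)\right]+\operatorname{tr}\!\left[(\Lambda-\sigma)\sigma^{-1}(\Lambda-\sigma)\right]=\frac2h-2 .$$

Clearly $h>0$. Since $\Lambda$ cannot equal both $\rho$ and $\sigma$, we have $\Gamma>0$ and hence $h<1$. We must show that the optimal $\gamma$ is $(1+o(1))\pi^2/(4\Gamma L)$.

### A.1 Upper bound

The identity $\Lambda(\rho^{-1}+\sigma^{-1})=(\Gamma+2)I$ shows that a single operator $G$ satisfies both

$$G+I=\frac2\Gamma(\rho-\Lambda)\rho^{-1},\qquad G-I=\frac2\Gamma(\Lambda-\sigma)\sigma^{-1}.$$

Therefore $\operatorname{tr}(G\rho)=-1$, $\operatorname{tr}(G\sigma)=1$, and

$$\operatorname{tr}\!\left[(G+I)\rho(G+I)^\dagger\right]+\operatorname{tr}\!\left[(G-I)\sigma(G-I)^\dagger\right]=\frac4\Gamma. \tag{11}$$

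Write $G=G_1+iG_2$ with $G_1,G_2$ Hermitian. The mean of $G_2$ vanishes in both states.

Fix $0<\zeta<1$ and set $\delta=\pi/(4L)$. Start in $|0\rangle$ and use

$$U_l=\exp\!\left[-i\delta\,(Y\otimes G_1-s_lX\otimes G_2)\right],\qquad s_l=\begin{cases}1/\cos(2l\delta),&l\le(1-\zeta)L,\\0,&\text{otherwise.}\end{cases}$$

Below, upper signs refer to $\sigma$ and lower signs to $\rho$. Implicit constants may depend on $\zeta$.

The channel of layer $l$ differs from conjugation by $e^{\mp i\delta Y}$ by a linear map of norm $O(\delta^2)$. By telescoping, $\tau^{(l)}$ is within $O(L\delta^2)=O(\delta)$ of the pure state $|v(\pm l\delta)\rangle$. Let $f_l$ be its weight on $|v^\perp(\pm l\delta)\rangle$.

The ideal rotation carries the weight $f_{l-1}$ forward unchanged. In the remaining $O(\delta^2)$ map, replacing $\tau^{(l-1)}$ by the nearby pure state costs $O(\delta^3)$. Thus, for the input $\varrho\in\{\rho,\sigma\}$,

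$$f_l=f_{l-1}+\operatorname{tr}(K_l\varrho K_l^\dagger)+O(\delta^3),$$

where

$$K_l=\langle v^\perp(\pm l\delta)|U_l|v(\pm(l-1)\delta)\rangle=\delta\big(G_1+is_l\cos(2l\delta)G_2\mp I\big)+O(\delta^2).$$

For $l\le(1-\zeta)L$, the leading term is $\delta(G\mp I)$. For the other layers it is $\delta(G_1\mp I)$. The final vectors $|v(\pm\pi/4)\rangle$ are orthogonal, so measuring in this basis and using (11) gives

$$\gamma\le\frac{4L\delta^2}{\Gamma}+\frac{C\zeta}{L}+O(L^{-2}),$$

with $C$ independent of $\zeta$. The first term is $\pi^2/(4\Gamma L)$. Multiply by $L$, let $L\to\infty$, and then let $\zeta\to0$.

### A.2 Lower bound

It suffices to consider sequences of circuits with $\gamma=O(1/L)$. Let $a_l,b_l$ be the smaller eigenvalues of $\tau^{(l)}(\rho),\tau^{(l)}(\sigma)$. The triangle inequality through $I/2$ gives $a_L+b_L\le\gamma$.

If $a_l\le\gamma$, Lemma 1(a) gives $a_{l-1}\le\kappa\gamma$. For large $L$, Lemma 1(b) then applies and gives $a_{l-1}\le a_l$. By backward induction, and by symmetry, all $a_l,b_l$ are $O(1/L)$ and Lemma 1(b) applies at every layer to both inputs.

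Let $\theta_l\in[0,\pi/2]$ be the angle between the two leading eigenvectors. Then $\theta_0=0$. Also $\sin\theta_L\ge1-2\gamma$, so $\theta_L=\pi/2-o(1)$.

Consider one layer $U$. Choose bases of $A$ before and after it so that the leading eigenvectors are $|0\rangle,|v(\theta)\rangle$ and $|0\rangle,|v(\theta^+)\rangle$, respectively. Write $U_{ij}=\langle i|U|j\rangle$. A final unitary on the discarded register has no effect, so we may assume $U_{00}\succeq0$. Define

$$K_\rho=U_{10},\qquad K_\sigma=\langle v^\perp(\theta^+)|U|v(\theta)\rangle,\qquad\eta=\|K_\rho\|+\|K_\sigma\|.$$

Lemma 1(b) gives $a^+-a\ge\mu\|K_\rho\|^2/4$, and similarly for $b$. Hence

$$\sum_l\eta_l^2=O(1/L). \tag{12}$$

By unitarity, $\|U_{01}\|=\|U_{10}\|$, and the singular values of $U_{00}$ and $U_{11}$ are $1-O(\eta^2)$. Therefore

$$a^+=(1-a)\operatorname{tr}(K_\rho\rho K_\rho^\dagger)+a\operatorname{tr}(U_{11}\rho U_{11}^\dagger)=a+\operatorname{tr}(K_\rho\rho K_\rho^\dagger)+O(\eta^2/L).$$

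The same calculation applies to $b$. With $y=\operatorname{tr}(K_\rho\rho K_\rho^\dagger)+\operatorname{tr}(K_\sigma\sigma K_\sigma^\dagger)$, we obtain

$$\sum_ly_l\le\gamma+O(L^{-2}). \tag{13}$$

Next we bound the change of angle in terms of $y$. Expanding $K_\sigma$ in the blocks of $U$ gives

$$\cos\theta^+\sin\theta\;U_{11}-\sin\theta^+\cos\theta\;U_{00}=O(\eta). \tag{14}$$

Comparing the norms of the two terms shows that $|\theta^+-\theta|=O(\eta)$ for every layer.

Fix a small $\zeta>0$, and call a layer *interior* if $\theta,\theta^+\in[\zeta,\pi/2-\zeta]$. Constants may now depend on $\zeta$. For an interior layer, (14) and $U_{00}=I+O(\eta^2)$ imply $U=I+O(\eta)$. By unitarity,

$$U=I+\mathcal A+O(\eta^2),\qquad \mathcal A=\tfrac12(U-U^\dagger)=O(\eta).$$

It follows that

$$K_\rho=\langle1|\mathcal A|0\rangle+O(\eta^2),\qquad K_\sigma=(\theta-\theta^+)I+\langle v^\perp(\theta)|\mathcal A|v(\theta)\rangle+O(\eta^2).$$

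Since $\mathcal A$ is anti-Hermitian, the Hermitian part of $\langle v^\perp(t)|\mathcal A|v(t)\rangle$ is $(\mathcal A_{10}-\mathcal A_{01})/2$ for every $t$. Consequently,

$$\theta^+-\theta=\operatorname{Re}\operatorname{tr}[\Lambda(K_\rho-K_\sigma)]+O(\eta^2). \tag{15}$$

The new signal state for $\rho$ is diagonal in the chosen basis, so

$$(1-a)\operatorname{tr}(U_{10}\rho U_{00}^\dagger)+a\operatorname{tr}(U_{11}\rho U_{01}^\dagger)=0.$$

This gives $\operatorname{tr}(\rho K_\rho)=O(\eta^2+\eta/L)$. Since $\langle v(\theta^+)|U|v(\theta)\rangle=I+O(\eta)$, the same argument gives $\operatorname{tr}(\sigma K_\sigma)=O(\eta^2+\eta/L)$.

Up to these errors, we may replace $\Lambda$ in the two terms of (15) by $\Lambda-\rho$ and $\Lambda-\sigma$. We have

$$|\operatorname{tr}[(\Lambda-\rho)K_\rho]|\le\|\rho^{-1/2}(\Lambda-\rho)\|_2\,\|K_\rho\rho^{1/2}\|_2,$$

and likewise for $\sigma$. Cauchy–Schwarz now yields

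$$|\theta^+-\theta|\le\sqrt{\Gamma y}+O(\eta^2+\eta/L). \tag{16}$$

The angles move from $0$ to $\pi/2-o(1)$ in steps of size $O(L^{-1/2})$. The interior layers therefore cover a total angle of at least $\pi/2-2\zeta-o(1)$. By (12), the error terms in (16) sum to $O(1/L)$. Summing (16) and using (13),

$$\frac\pi2-2\zeta-o(1)\le\sqrt{\Gamma L\big(\gamma+O(L^{-2})\big)}.$$

Letting $L\to\infty$ and then $\zeta\to0$ gives $\liminf L\gamma\ge\pi^2/(4\Gamma)$. Since $e_{2,L}$ is half the optimal $\gamma$, the theorem follows. ∎

## Appendix B. Proof of Lemma 2

### B.1 A convergent sequence of pulses

For $c\in\mathbb C$ and $\mathbf k\in\mathbb Z^m$, put $a(\boldsymbol\lambda)=ce^{i\mathbf k\cdot\boldsymbol\lambda}$ and $S(\phi)=\operatorname{diag}(1,e^{i\phi})$. Define the *pulse*

$$P_{c,\mathbf k}=\frac1{\sqrt{1+|c|^2}}\begin{pmatrix}1&\bar a\\-a&1\end{pmatrix}=S(\mathbf k\cdot\boldsymbol\lambda)\,P_{c,\mathbf 0}\,S(-\mathbf k\cdot\boldsymbol\lambda). \tag{17}$$

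Write $|\mathbf k|=\max_\alpha|k_\alpha|$. We construct pulses $P_1,P_2,\dots$ with frequencies $\mathbf k_j$ such that $|\psi_j\rangle=P_j\cdots P_1|v(\chi)\rangle$ satisfies

$$|\mathbf k_j|=O(j),\qquad t_j:=\sup_{\boldsymbol\lambda}|\langle1|\psi_j\rangle|=O(j^{-6}). \tag{18}$$

For a periodic function $f$ with Fourier coefficients $\hat f(\mathbf k)$, let

$$|f|_s=\sum_{\mathbf k}(1+|\mathbf k|)^s|\hat f(\mathbf k)|.$$

For each $s\ge0$, this is a Banach algebra norm that is invariant under complex conjugation and dominates the supremum norm. Fix $s=6m$. Smoothness gives $|\chi|_s<\infty$.

First we bring the state close to $|0\rangle$. Let $\chi_K$ be the real Fourier partial sum over $|\mathbf k|\le K$. In the algebra of matrices with entries of finite $|\cdot|_s$ norm,

$$\prod_{|\mathbf k|\le K}P_{\hat\chi(\mathbf k)/\nu,\mathbf k}=I+\frac{i\chi_KY}{\nu}+O(\nu^{-2}).$$

Its $\nu$th power tends to $e^{i\chi_KY}$, which sends $|v(\chi)\rangle$ to $|v(\chi-\chi_K)\rangle$. The latter tends to $|0\rangle$ in the same norm as $K\to\infty$. Choosing $K$ and then $\nu$ large, finitely many pulses produce a state pointwise proportional to $|0\rangle+z|1\rangle$ with $|z|_s\le1/2$.

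Next, let $a=\hat z(\mathbf k)e^{i\mathbf k\cdot\boldsymbol\lambda}$ be one Fourier term of $z$. The corresponding pulse replaces $z$ by

$$z^+=\frac{z-a}{1+\bar az}.$$

In either norm $|\cdot|_0$ or $|\cdot|_s$, let $x\le1/2$ be the norm of $z$ and $y$ the norm of $a$. The numerator has norm exactly $x-y$. By the geometric series, the norm of $z^+$ is at most

$$\frac{x-y}{1-xy}=x-\frac{y(1-x^2)}{1-xy}\le x-\frac34y. \tag{19}$$

In particular, the bound $|z|_s\le1/2$ is preserved.

Proceed in rounds $R=1,2,\dots$. In round $R$, as long as $|z|_0>2^{-Rs}$, apply the pulse for the largest coefficient with $|\mathbf k|<2^R$. The frequencies outside this cube contribute at most $2^{-Rs}/2$ to $|z|_0$, and the cube has at most $2^{(R+1)m}$ points. The chosen coefficient thus has modulus at least $2^{-Rs-1-(R+1)m}$.

Round $R$ starts with $|z|_0\le2^{-(R-1)s}$. By (19), it ends after at most $2^{s+2+(R+1)m}$ pulses. Pad it to exactly this length with identity pulses of frequency zero. A pulse in round $R$ then has index $j=\Theta(2^{Rm})$, frequency $|\mathbf k_j|<2^R$, and

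$$t_j\le|z|_0\le2^{-(R-1)s}=O(j^{-6}).$$

This proves (18).

### B.2 Implementation by uploads

We may assume $L\ge4m$. Set

$$J=\big\lfloor\sqrt{L/(4m)}\big\rfloor,\qquad N_j=\big\lfloor L/(4mj^2)\big\rfloor\ge L/(8mj^2)\quad(j\le J).$$

We implement $P_1^{-1}\cdots P_J^{-1}$ on $|0\rangle$. By (17), each inverse pulse consists of a fixed gate between two phase gates.

To implement $S(\pm\mathbf k_j\cdot\boldsymbol\lambda)$, use $N_j$ uploads (8) with $\delta=\pm k_{j,\alpha}/(2N_j)$ for each coordinate $\alpha$. The total number of uploads is $2m\sum_jN_j\le\pi^2L/12<L$.

Up to a global phase, the implemented gate is $S(\pm\mathbf k_j\cdot\boldsymbol\lambda+\Delta)$. The error $\Delta$ is a linear combination of centered averages of $N_j$ independent signs, and different gates have independent errors. Hoeffding's inequality gives

$$\mathbb E\Delta=0,\qquad(\mathbb E|\Delta|^{2r})^{1/(2r)}=O\big(|\mathbf k_j|/\sqrt{N_j}\big)=O\big(j^2/\sqrt L\big). \tag{20}$$

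Compare the circuit with the ideal trajectory $|\psi_J\rangle,\dots,|\psi_0\rangle=|v(\chi)\rangle$. Its initial vector is within $2t_J$ of $|0\rangle$, up to a phase. At either phase gate of $P_j^{-1}$, the ideal state has amplitude at most $t_j'=\max(t_j,t_{j-1})=O(j^{-6})$ on $|1\rangle$. An angle error $\Delta$ changes that vector by at most $t_j'|\Delta|$.

Telescoping along the ideal trajectory and applying Minkowski's inequality,

$$\left(\mathbb E|\langle v^\perp(\chi)|g|0\rangle|^{2r}\right)^{1/(2r)}\le2t_J+\sum_{j\le J}O\big(j^{-6}j^2L^{-1/2}\big)=O(L^{-1/2}).$$

This is (9).

For (10), average each phase gate over its error. Since $\mathbb E\Delta=0$, the resulting channel differs from the ideal gate, on the ideal state, by at most

$$2t_j'\,|1-\mathbb Ee^{i\Delta}|\le t_j'\,\mathbb E\Delta^2=O(j^{-2}L^{-1})$$

in trace norm. Channels contract the trace norm, so the total error is $O(t_J)+\sum_jO(j^{-2}L^{-1})=O(L^{-1})$. ∎

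## Appendix C. Proof of Theorem 2

### C.1 Lower bound

Let $\Pi_c$ be the spectral projector of $E_c$ for eigenvalues greater than $D/(D+1)$, and let $r_c$ be its rank. If $\sum_cr_c\ge D+1$, then $\sum_c\operatorname{tr}E_c>D$, which is impossible. Hence $\sum_cr_c\le D$. Moreover,

$$\Pi_c\preceq\tfrac32E_c,\qquad I-\Pi_c\preceq(D+1)(I-E_c).$$

Choose $c'\ne c$. Since $\operatorname{tr}[E_c\tau^{(L)}(\rho_{c'})]\le\varepsilon_{c'}\le1/3$, the projector $I-\Pi_c$ has weight at least $1/2$ on input $\rho_{c'}$. On input $\rho_c$, its weight is at most $(D+1)\varepsilon_c$. Proposition 1 gives

$$\tfrac12\le3M^{r_c}(D+1)\varepsilon_c .$$

This proves part 1. Some $r_c$ is at most $\lfloor D/q\rfloor$. Including the trivial case in which some error exceeds $1/3$, we obtain

$$e_{D,L}\ge\frac{(11\kappa^2DL)^{-\lfloor D/q\rfloor}}{6q(D+1)}.$$

### C.2 Upper bound

Let $\pi_\nu(g)$ be the restriction of $g^{\otimes\nu}$ to the symmetric subspace, whose standard basis $|0\rangle,\dots,|\nu\rangle$ is indexed by Hamming weight. Strings of weights $i$ and $i'$ differ in at least $|i-i'|$ positions. Therefore, for $g\in\mathrm{SU}(2)$ and $0\le\xi\le1$,

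$$|\langle1|g|0\rangle|\le\xi\quad\Longrightarrow\quad|\langle i'|\pi_\nu(g)|i\rangle|\le2^\nu\xi^{|i-i'|}, \tag{21}$$

$$|\langle0|g|0\rangle|\le\xi\quad\Longrightarrow\quad|\langle\nu-i'|\pi_\nu(g)|i\rangle|\le2^\nu\xi^{|i-i'|}. \tag{22}$$

A circuit from Lemma 2 lifts to this representation. Replace each fixed gate $V$ by $\pi_\nu(V)$, and each upload by the unitary

$$\pi_\nu(e^{-i\delta Z})\otimes W_\alpha^++\pi_\nu(e^{i\delta Z})\otimes W_\alpha^-.$$

The lifted circuit uses the same number of copies and applies $\pi_\nu(g)$, with the same distribution of $g$.

Increase $r_q$ if necessary so that $\sum_cr_c=D$. Split the basis of $A$ into consecutive blocks spanning spaces $\mathcal V_1,\dots,\mathcal V_q$ of dimensions $r_1,\dots,r_q$. The final measurement reports the block. Put $\mathcal S_b=\mathcal V_b\oplus\dots\oplus\mathcal V_q$, and number its basis vectors $0,\dots,\nu_b$.

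Start in level $0$ of $\mathcal S_1$. For $b=1,\dots,q-1$, perform the following stage.

1. Choose a smooth periodic $\chi_b$ that equals $0$ on the Bloch vectors of $\mathcal K_b$ and $\pi/2$ on those of $\mathcal K_{b+1}\cup\dots\cup\mathcal K_q$. It exists because these are disjoint compact subsets of the torus $\mathbb R^m/(2\pi\mathbb Z)^m$.
2. Apply the circuit of Lemma 2 for $\chi_b$, with $\lfloor L/q\rfloor$ uploads, in the representation $\pi_{\nu_b}$ on $\mathcal S_b$. Act as the identity on $\mathcal S_b^\perp$. Call its random element $g_b$.
3. Reverse the order of the basis vectors of $\mathcal S_{b+1}$.

Gates on $A$ alone are absorbed into adjacent layers, and unused layers are identities. The result is a $(D,L)$-circuit.

Let the input belong to $\mathcal K_c$. Define $\xi$ as the maximum of $|\langle0|g_b|0\rangle|$ over $b<c$ and, if $c<q$, of $|\langle1|g_c|0\rangle|$. By (9), $\mathbb E\xi^{2r_c}=O(L^{-r_c})$, uniformly over $\mathcal K_c$.

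Condition on all the $g_b$. We claim that, for $b\le c$, after the first $b-1$ stages the amplitude on level $i$ of $\mathcal S_b$ is $O(\xi^i)$. This holds initially. If it holds for some $b<c$, then (22) bounds the amplitude on level $\nu_b-i'$ after step 2 by

$$\sum_iO\big(\xi^{i+|i-i'|}\big)=O(\xi^{i'}).$$

For $i'\le\nu_{b+1}$, step 3 sends this level to level $i'$ of $\mathcal S_{b+1}$, which proves the claim. The levels left in $\mathcal V_b$ have $i'\ge\dim\mathcal S_{b+1}\ge r_c$. Their amplitudes are $O(\xi^{r_c})$, and later stages do not touch them.

If $c<q$, then (21) shows that step 2 of stage $c$ preserves the bound $O(\xi^i)$ on level $i$ of $\mathcal S_c$. The levels in $\mathcal S_{c+1}$ have $i\ge r_c$, so their total weight is $O(\xi^{2r_c})$. All remaining operations act within $\mathcal S_{c+1}$.

Thus the final weight outside $\mathcal V_c$ is $O(\xi^{2r_c})$ in every case. Averaging gives $\varepsilon_c=O(L^{-r_c})$, which proves part 2.

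For $D\ge q$, take every $r_c=\lfloor D/q\rfloor$ to match the lower bound. For $D<q$, the required upper bound is simply $e_{D,L}\le1$. ∎
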